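# How Often Must a Robust Safety Filter Switch? Sharp Bounds for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi (HJ) reachability finds the largest robustly safe set, and Control Barrier Functions (CBFs) provide continuous safety filters. This paper quantifies the conflict between the two properties, for Lipschitz systems affine in bounded control and disturbance inputs on a finite horizon. A filter may use any law that depends continuously on the state history, and we count only the times at which it changes its law. From a state with safety margin $\varepsilon$, a CBF-based quadratic program needs $O(1/\varepsilon)$ such switches. We prove that no filter improves this order, already for one bilinear system in $\mathbb R^3$ with a fixed quadratic constraint. We then prove a dichotomy for systems whose control overpowers the disturbance in some direction at a dense set of states. In the worst case over moving 1-Lipschitz constraints, no switch is needed if the Hamiltonian is convex, and $\Theta(1/\varepsilon)$ switches are needed otherwise. Finally, if the value function is a finite maximum of smooth functions that obey a linear error bound, a hysteresis rule with scheduled widths needs at most $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ switches. A planar example shows that this is sharp, including the leading constant.

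## I. Introduction

### A. Motivation & Related Work

A safety filter should accept every state that can be kept safe, and it should not chatter. HJ reachability [2] meets the first requirement by computing the viability kernel, but its optimal feedback is usually discontinuous. CBFs [3], [4] meet the second through a quadratic program (QP), but usually on a smaller set.

Choi, Lee, Sreenath, Tomlin and Herbert [1] introduced the robust Control Barrier-Value Function (CBVF) to obtain both benefits. Its zero-superlevel set is the viability kernel, and its QP is feasible wherever the CBVF is differentiable. This pointwise statement does not determine how the closed loop must behave at the kinks of the CBVF, to which a disturbance can return repeatedly.

The issue persists in later work. Viscosity CBFs [5] characterize nonsmooth barriers for undisturbed systems. Hess et al. [6] seek smooth inputs on a nearly maximal robust invariant set, and leave the formal treatment of nondifferentiable points open. For a maximum of several CBFs, Ong et al. [7] obtain a continuous filter under a compatibility condition, and Jiang and Clark [8] verify rules that switch between QPs.

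It is known that continuous feedback can be insufficient. Topological obstructions to safety appear in [9], [10]. In differential games, Barabanova and Subbotin [11] used a fixed-point theorem to show that continuous strategies can fail to attain the value; see also [12], [13]. These are the closest predecess of our lower bounds. They show that some discontinuity can be necessary, but not how many discontinuous decisions a trajectory must contain.

Switch counts have been studied for more restricted controllers. Chentsov's programmed iterations describe evasion with finitely many changes of an open-loop control [14], [15]. Sharp regret bounds are known for online learners that hold their action constant between switches [16]. The cost of limiting chattering in undisturbed optimal control is estimated in [17]. These results do not bound a filter that runs arbitrary feedback between its switches, as a CBF-QP does.

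We give the filter all continuous feedback for free, with any gain and any memory, and count what remains. This follows Smale's idea of counting only the branchings of an algorithm [18].

### B. Paper Organization and Contributions

Sec. II defines the least number $N^*(x)$ of switches that keeps a state $x$ safe. All results concern systems affine in control and disturbance, a finite horizon, and safety against every admissible disturbance.

Sec. III determines the worst-case growth of $N^*$ as the margin $\varepsilon$ tends to zero.

- Theorem 1 gives $N^*=O(1/\varepsilon)$ with a CBF-QP. Its proof is a classical sampling argument followed by smoothing.
- Theorem 2 proves the matching lower bound for all filters, on one polynomial problem.
- Theorem 3 proves that lower bound for every system satisfying three explicit conditions, with a static constraint that depends on $\varepsilon$.
- Theorem 4 gives the dichotomy between $0$ and $\Theta(1/\varepsilon)$ for moving constraints, assuming that the control has authority at a dense set of states.

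Sec. IV treats barriers that are finite maxima of smooth functions with a linear error bound. It gives a filter whose required margin decays factorially in the number of switches (Theorem 5), and a matching lower bound (Theorem 6). Sec. V applies the results to the models of [1].

## II. Background

### A. Problem Formulation

Fix $T>0$ and consider

$$\dot{\mathrm x}=f(\mathrm x,u,d)=p(\mathrm x)+q(\mathrm x)u+r(\mathrm x)d,\qquad s\in[-T,0]. \tag{1}$$

The inputs take values in nonempty compact convex sets $U\subset\mathbb R^m$ and $D\subset\mathbb R^w$. The constraint set is $\mathcal L=\{x\in\mathbb R^n:l(x)\ge0\}$. The maps $p,q,r,l$ are bounded and Lipschitz. In examples, unbounded data are cut off outside a ball that contains all trajectories under consideration. A *moving constraint* is a constraint for the system obtained by appending time to the state.

Let $\mathcal U$ and $\mathcal D$ be the sets of measurable input signals, with the weak $L^2$ topology. They are convex, compact and metrizable. The trajectory depends continuously on $(u,d)$ in the uniform norm. This follows from the Arzelà–Ascoli theorem, since (1) is affine in the inputs and has unique solutions.

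**Definition 1.** A *law* is a continuous causal map $\pi:C([-T,0];\mathbb R^n)\to\mathcal U$. Causal means that paths which agree up to time $s$ produce inputs which agree almost everywhere up to time $s$.

Open-loop signals and continuous feedbacks $u=k(x,s)$ are laws. So are continuous feedbacks with delays, or with an internal state governed by a Lipschitz differential equation.

**Definition 2.** A *filter with at most $N$ switches* assigns a law $\pi_{\mathrm x,s}$ to each path $\mathrm x$ and time $s$, subject to two conditions:

1. $\pi_{\mathrm x,s}$ depends only on $\mathrm x|_{[-T,s]}$.
2. For each $\mathrm x$, the map $s\mapsto\pi_{\mathrm x,s}$ is a right-continuous step function with at most $N$ jumps, called *switches*.

A *run* is a solution of (1), for some disturbance, such that $u=\pi(\mathrm x)$ on each interval where $\pi_{\mathrm x,s}=\pi$. The filter is *safe from $x$* if all runs with $\mathrm x(-T)=x$ stay in $\mathcal L$. Let $N^*(x)$ be the least $N$ for which such a filter exists, with $N^*(x)=\infty$ if there is none.

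The number of available laws is unlimited, and no regularity is required of the switching rule. Thus the definition covers sampling, hysteresis, event-triggered resets and replanning. A switch is a decision of the filter, and need not be a jump of the signal $u(\cdot)$.

### B. Control Barrier-Value Functions

For $\gamma\ge0$, the CBVF of [1] is

$$B_\gamma(x,t)=\inf_\xi\sup_u\min_{s\in[t,0]}e^{\gamma(s-t)}l(\mathrm x(s)),$$

where $\mathrm x(t)=x$, $d=\xi[u]$, and $\xi$ ranges over nonanticipative strategies. We call $V(x)=B_0(x,-T)$ the *margin* of $x$. The viability kernel is $\{V\ge0\}$. On it,

$$V\le B_\gamma(\cdot,-T)\le e^{\gamma T}V,$$

so the choice of $\gamma$ does not affect any growth rate below.

The Hamiltonian is

$$H(x,\lambda)=\max_{u\in U}\min_{d\in D}\lambda\cdot f(x,u,d).$$

For (1), the maximum and the minimum commute.

### C. Barrier-Based Quadratic Programs

For a differentiable function $b(x,s)$, put

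$$L_ub=D_sb+\min_{d\in D}D_xb\cdot f(x,u,d).$$

This is affine in $u$. Given a continuous reference $u_{\rm ref}(x,s)$, the robust CBF-QP is

$$\min_{u\in U}|u-u_{\rm ref}|^2\quad\text{subject to}\quad L_ub+\gamma b\ge0. \tag{2}$$

We keep the name QP when $U$ is not a polytope.

Suppose that a continuous constraint, affine in $u$, is strictly feasible on a closed set of points $(x,s)$. By Berge's maximum theorem, the minimizer is continuous on that set. Tietze's theorem and projection onto $U$ extend it to a law. We always use such an extension.

In particular, let $b$ be $C^1$ with $\max_uL_ub>0$ on $\{b\ge0\}$. Then (2) defines a law. Along its runs, $e^{\gamma s}b$ is nondecreasing once $b>0$.

## III. The Switching Cost of the Viability Kernel

We begin with the upper bound.

**Theorem 1.** There is a constant $C$, depending only on the system, $T$ and the Lipschitz constant of $l$, such that

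$$N^*(x)\le C/V(x)\qquad\text{whenever }V(x)>0.$$

For every $\gamma\ge0$ and continuous $u_{\rm ref}$, this bound is met by a filter that solves (2) and selects a new smooth barrier at equally spaced times.

*Proof.* See Appendix. ∎

That filter ignores the trajectory when it chooses its switching times. Moreover, its guarantee comes from holding an input constant. One might therefore expect adaptive switching and feedback to do much better. Our first main result rules this out.

**Theorem 2.** Let $T=1$, $u\in[-1,1]$, $d\in[0,2]^3$, and consider

$$\dot y=u+d_1-d_2,\qquad\dot\sigma=d_3,\qquad\dot z=uy+\sigma(d_1+d_2-1), \tag{3}$$

with $l=z+(y^2+\sigma^2)/2$. For $0\le\varepsilon\le1$, the state $x_\varepsilon=(y,\sigma,z)=(0,0,\varepsilon)$ has margin $\varepsilon$. There is an absolute constant $c>0$ such that

$$\frac c\varepsilon-1\le N^*(x_\varepsilon)\le\frac3{2\varepsilon}\qquad(0<\varepsilon\le1).$$

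The state $x_0$ belongs to the viability kernel, but $N^*(x_0)=\infty$.

*Proof.* See Appendix. ∎

All our lower bounds use the next lemma, which adapts the fixed-point device of [11]. Until the next switch, the disturbance can act as though it knew the future control.

**Lemma 1.** Fix a filter and a run on $[-T,s_0]$. Suppose $\Gamma$ assigns to each pair $(u,d)$ of signals on $[s_0,0]$ a nonempty convex set of disturbance signals, and has a closed graph. Then there is a pair with $d\in\Gamma(u,d)$ whose trajectory continues the run until the first switch after $s_0$, or until time $0$ if there is none.

*Proof.* Let $\pi$ be the law in force at $s_0$. Let $\mathrm x^{u,d}$ be the given path continued with the inputs $(u,d)$. The map

$$(u,d)\mapsto\{\pi(\mathrm x^{u,d})|_{[s_0,0]}\}\times\Gamma(u,d)$$

has nonempty convex values and a closed graph. Every such self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point [19]. At a fixed point, $u$ is the input that the filter applies until it switches. ∎

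Taking $\Gamma$ constant and restarting at each switch shows that any run can be continued to time $0$ under any prescribed disturbance.

**Remark 1.** In (3), the function $z+\sigma|y|$ has a kink of size $\sigma$. For $\sigma>0$, the disturbance can play rounds of length of order $\sigma$. A round without a switch lowers $z$ by order $\sigma^2$, and a round with a switch raises it by at most the same order. Against $N$ switches, the disturbance chooses $\sigma$ to be a small multiple of $1/N$.

The order $1/\varepsilon$ is not peculiar to (3). If the constraint may depend on $\varepsilon$, it occurs for a broad class of systems.

**Theorem 3.** Suppose a state $x_*$ has the following properties.

- (a) Some $\tau\in\mathbb R^n$ satisfies $\tau\cdot f(x,u,d)>0$ for all inputs and all $x$ reachable from $x_*$ within time $T$.
- (b) Some $\nu\in\mathbb R^n$ satisfies $H(x_*,\nu)>0$ and $H(x_*,-\nu)>0$.
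- (c) The set $\{\lambda:H(x_*,\lambda)\le0\}$ is not convex.

Then there is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some bounded 1-Lipschitz function $l$ gives

$$V(x_*)\ge\varepsilon\qquad\text{and}\qquad N^*(x_*)\ge c/\varepsilon.$$

*Proof.* See Appendix. ∎

For moving constraints this yields a classification. Say that the control has *authority* at $x$ if $H(x,\nu)+H(x,-\nu)>0$ for some $\nu$. This means that $q(x)U$ is wider than $r(x)D$ in at least one direction. Let $\mathsf N(\varepsilon)$ be the supremum of $N^*(x)$ over all bounded 1-Lipschitz moving constraints and all states of margin at least $\varepsilon$.

**Theorem 4 (Dichotomy).** Suppose the control has authority at a dense set of states.

1. If $H(x,\cdot)$ is convex for every $x$, then $\mathsf N(\varepsilon)=0$ for all $\varepsilon>0$. Each state of positive margin is kept safe by (2) with one smooth time-varying barrier, which may depend on that state.
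2. Otherwise, there are $c,C>0$ such that $c/\varepsilon\le\mathsf N(\varepsilon)\le C/\varepsilon$ for all sufficiently small $\varepsilon>0$.

Part 1 does not need the authority assumption.

*Proof.* See Appendix. ∎

**Remark 2.** Up to a linear term, $H(x,\cdot)$ is the support function of $q(x)U$ minus that of $-r(x)D$. It is convex exactly when

$$q(x)U=-r(x)D+W(x)$$

for some compact convex set $W(x)$. In words, the control set splits into a part that cancels the disturbance and a remainder. So, under the authority assumption, any disturbance that varies in a direction outside the range of $q(x)$ places the system in case 2.

## IV. Scheduled Hysteresis for Nondegenerate Kinks

### A. Online filter synthesis

Theorem 2 uses kinks of arbitrarily small size. When the kinks do not degenerate, far fewer switches suffice.

Let $\Omega$ be a compact set containing the graphs of all trajectories from the initial states of interest. Let $b_1,\dots,b_J$ be $C^1$ functions of $(x,s)$, and put $b=\max_ib_i$. Assume that, for some $K,M>0$ and $\gamma\ge0$, the following hold on $\Omega$ for every $i$:

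$$b\le l,\qquad b-b_i\le M,\qquad\max_{u\in U}L_ub_i+\gamma b_i\ge-K(b-b_i). \tag{4}$$

We call the last inequality the *linear error bound*. It resembles the constraints in [7]. There one input must satisfy all constraints, whereas here each $i$ may use its own.

Define the hysteresis widths

$$e_k(s)=Me^{\gamma|s|}\frac{(K|s|)^k}{k!},\qquad k\ge0.$$

**Scheduled-hysteresis QP.** Start with a counter $k=N$ and an index $i$ for which $b_i=b$. For a fixed tolerance $\eta>0$, apply the solution of

$$\min_{u\in U}|u-u_{\rm ref}|^2\quad\text{subject to}\quad L_ub_i+\gamma b_i+K(b-b_i)+\eta\ge0. \tag{5}$$

If $k\ge1$ and $b-b_i$ reaches $e_k(s)$ at a time $s<0$, replace $i$ by a maximizing index and decrease $k$ by one.

Hysteresis with a bounded switch count is familiar from supervisory control [20]. The schedule here is chosen so that the gain at each switch pays for having one switch fewer.

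**Theorem 5.** Assume (4). If

$$b(x,-T)>Me^{\gamma T}\frac{(KT)^{N+1}}{(N+1)!}, \tag{6}$$

then for sufficiently small $\eta$ the filter above is safe from $x$ and has at most $N$ switches. Consequently, as $\varepsilon\to0$, the initial states with $b(x,-T)\ge\varepsilon$ satisfy

$$N^*(x)\le(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

If $b=B_\gamma$ on $\Omega$, this covers every initial state of interest with margin at least $\varepsilon$.

*Proof.* By (4), problem (5) is strictly feasible on $\Omega$, so it defines a law for each $i$. The counter permits at most $N$ switches.

Along a run, consider $Q=b_i-e_{k+1}$ with the current $i$ and $k$. Between switches, $b-b_i\le e_k$. For $k=0$, this holds because $e_0\ge M$. Since $\dot e_{k+1}=-\gamma e_{k+1}-Ke_k$, constraint (5) gives

$$\dot Q\ge-\gamma Q-\eta.$$

At a switch, $Q$ changes from $b_i-e_{k+1}$ to $b-e_k=b_i$, so it increases. By (6), $Q(-T)>0$. Hence $Q$ stays positive if $\eta T<e^{-\gamma T}Q(-T)$. Safety follows from $l\ge b\ge Q$, and the asymptotic bound follows from Stirling's formula. ∎

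The linear error bound holds when valid pieces cross transversally.

**Proposition 1.** Let the $b_i$ be $C^2$ on an open neighborhood of $\Omega$. At each point of it, suppose that the maximizing functions have affinely independent gradients in $(x,s)$, and that each satisfies $\max_uL_ub_i+\gamma b_i\ge0$. Then the linear error bound holds on $\Omega$ for some $K$.

*Proof.* By compactness it suffices to find $K$ locally. Near a point where $b_i<b$, any large $K$ works.

Near a point where $b_i=b$, the differences $b_j-b_i$ over the other maximizing indices extend to a coordinate system. Setting the positive differences to zero moves a nearby point by $O(b-b_i)$ and makes $b_i$ maximal. The claim follows because $\max_uL_ub_i+\gamma b_i$ is locally Lipschitz. ∎

### B. Optimality of the schedule

Freezing $\sigma=1$ in (3) gives a problem on which no filter improves Theorem 5 to leading order.

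**Theorem 6.** Let $T=1$, $u\in[-1,1]$, $d\in[0,2]^2$, and consider

$$\dot y=u+d_1-d_2,\qquad\dot z=uy+d_1+d_2-1,\qquad l=z+|y|.$$

For $0<\varepsilon\le1$, the state $(0,\varepsilon)$ has margin $\varepsilon$. For these states, (4) holds with $b_\pm=z\pm y$, $\gamma=0$, $K=1/2$ and $M=6$. As $\varepsilon\to0$,

$$N^*(0,\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Proof.* See Appendix. ∎

## V. Examples

### A. Double Integrator

The model in [1] is $\dot z=v+d$, $\dot v=u$, with $|d|\le0.2$ and $|u|\le0.5$. Its Hamiltonian is

$$H=\lambda_1v-0.2|\lambda_1|+0.5|\lambda_2|.$$

The control has authority everywhere, in the direction $(0,1)$, and $H$ is not convex. Theorem 4 gives $\mathsf N(\varepsilon)=\Theta(1/\varepsilon)$. The same conclusion holds for every positive disturbance bound. It concerns the worst moving constraint, not the particular constraint simulated in [1].

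### B. Dubins Car

Consider $\dot x_1=v\cos\psi$, $\dot x_2=v\sin\psi$, $\dot\psi=u$, with $|u|\le3$. Without a disturbance, as in [1], the Hamiltonian is convex. No state of positive margin then needs a switch.

Now add to $(\dot x_1,\dot x_2)$ a wind of norm at most $\bar d$, where $0<\bar d<v$. At $\psi=0$,

$$H=v\lambda_1-\bar d\sqrt{\lambda_1^2+\lambda_2^2}+3|\lambda_3|.$$

For short horizons, condition (a) of Theorem 3 holds with $\tau=(1,0,0)$. Condition (b) holds with $\nu=(0,0,1)$. For small $a>0$, $H$ is negative at $(a,\pm1,0)$ and positive at their midpoint, which gives (c). Hence, on short horizons, static 1-Lipschitz constraints on position and heading can force order $1/\varepsilon$ switches, however weak the wind is.

## VI. Conclusion

For systems affine in control and disturbance, approaching the viability kernel to within $\varepsilon$ costs order $1/\varepsilon$ discontinuous decisions in the worst case. Feedback, memory and event triggering do not improve this order. For systems with control authority and moving constraints, convexity of the Hamiltonian decides whether the cost occurs. For finite maxima with a linear error bound, the sharp worst-case cost falls to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

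We have not classified systems without authority or treated dynamics that are not affine in the inputs. We also do not know whether the CBVF of a typical problem admits a representation satisfying (4).

## Appendix

We write $a^\pm=\max\{\pm a,0\}$. We also use the following fact. Suppose a controller holds its input constant between finitely many sampling or hitting times. It can be played against any nonanticipative strategy, one interval at a time. So any lower bound on $l$ that it guarantees against all disturbance signals is a lower bound on $V$.

### Proof of Theorem 1

Put $\delta=T/(N+1)$ and $t_k=-T+k\delta$. Starting from $V_{N+1}=l$, define for $a\in U$ and $s\le t_{k+1}$

$$W_{k,a}(x,s)=\min_{d(\cdot)}\min\Big\{\min_{[s,t_{k+1}]}l(\mathrm x),\ V_{k+1}(\mathrm x(t_{k+1}))\Big\},$$

$$V_k(x)=\max_{a\in U}W_{k,a}(x,t_k).$$

Here $\mathrm x(s)=x$ and the control is the constant $a$. These functions are Lipschitz on bounded time intervals, and the extrema are attained. Also $W_{k,a}\le l$ and $W_{k,a}(\cdot,t_{k+1})=V_{k+1}$. Holding a maximizer on each block $[t_k,t_{k+1})$ guarantees $l\ge V_0(x)$.

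*Step 1: the cost of holding inputs.* We show that

$$V(x)\le V_0(x)+C_1\delta, \tag{7}$$

where $C_1$ depends only on the system, $T$ and the Lipschitz constant of $l$.

Given $u$, let $\tilde u$ equal the mean of $u$ on each block. Construct a trajectory $\mathrm y$ from $x$ with control $\tilde u$. On each block, let its disturbance $\tilde d$ be a minimizer in the definition of $W_{k,a}$, chosen as a function of $k$, the block mean $a$ and $\mathrm y(t_k)$. By induction, $\min l(\mathrm y)\le V_0(x)$.

Set $d(s)=\tilde d(s-\delta)$, with a fixed value on the first block. The map $u\mapsto d$ is nonanticipative. If $\mathrm x$ is driven by $(u,d)$ from $x$, then

$$\mathrm x(s)-\mathrm y(s)=\int_{-T}^s\Big[f(\mathrm x,u,d)-f(\mathrm y,u,d)+q(\mathrm y)(u-\tilde u)+r(\mathrm y)(d-\tilde d)\Big].$$

The primitives of $u-\tilde u$ and $d-\tilde d$ that vanish at $-T$ are uniformly $O(\delta)$. The functions $q(\mathrm y)$ and $r(\mathrm y)$ are bounded and uniformly Lipschitz in time. Integration by parts and Gronwall's inequality give $|\mathrm x-\mathrm y|=O(\delta)$. This proves (7).

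Choose $N=\lfloor C_1T/V(x)\rfloor$. Then $V_0(x)>0$.

*Step 2: smooth barriers.* Suppose $V_k(\mathrm x(t_k))>0$. Let $a$ be a maximizer there, and put $W=W_{k,a}$. Concatenating disturbances shows that $W$ is nondecreasing along all trajectories with control $a$. Thus, wherever $W$ is differentiable,

$$D_sW+D_xW\cdot f(x,a,d)\ge0\qquad\text{for all }d\in D.$$

Mollify $W$ at scale $\rho$, using only values at earlier times. Since $W$ and $f$ are Lipschitz, the result satisfies $|W^\rho-W|\le C_2\rho$ and $L_aW^\rho\ge-C_2\rho$ on the block, for some $C_2>0$. Put

$$b=W^\rho-C_2\rho+2C_2\rho(s-t_{k+1}).$$

Then $b\le W$ and $L_ab>0$ on the block. For small $\rho$, also $b(\mathrm x(t_k),t_k)>0$.

The law (2) keeps $b$ positive. Hence $l>0$ on the block and $V_{k+1}(\mathrm x(t_{k+1}))>0$. Induction gives a safe filter with at most $N$ switches. ∎

### Proofs of Theorems 2 and 6

Both lower bounds are built from the following round.

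**Lemma 2.** Consider (3) with $d_3=0$ and a constant $\sigma>0$. Let $0<h\le\sigma$ and $0<g\le h/6$. For any filter, a run with $y(s_0)=0$ and $s_0\le-2h$ can be continued to a time $s_1\in(s_0,s_0+2h]$ with $y(s_1)=0$, so that one of the following holds:

- (i) $z(s_1)-z(s_0)\le-gh/4$.
- (ii) The filter switches in $(s_0,s_1]$, and $z(s_1)-z(s_0)\le5\sigma g$.

*Proof.* Let $I=[s_0,s_0+h]$. Let $\Gamma(u)$ be the set of disturbances with $d_3=0$ for which

$$\begin{gathered}|y|\le g\quad\text{and}\quad z\le z(s_0)+3\sigma g\quad\text{on }I,\\ y(s_0+h)=0,\qquad z(s_0+h)\le z(s_0)-gh/4.\end{gathered} \tag{8}$$

For fixed $u$, the path $(y,z)$ is affine in $(d_1,d_2)$, so $\Gamma(u)$ is convex. The graph is closed by continuous dependence on the inputs. We show that $\Gamma(u)$ is nonempty. All integrals are over $I$.

For a measurable $v$ with $|v|\le1$, the admissible choice $d_1=(v-u)^+$, $d_2=(v-u)^-$ gives

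$$\dot y=v,\qquad\dot z=uy+\sigma(|v-u|-1).$$

We will choose $v$ with $\int v=0$ and $\int|v|\le2g$. Then $y(s_0+h)=0$, $|y|\le g$, and $\dot z\le g+\sigma|v|$. This gives all of (8) except the last inequality. Put $\mu=gh/(4\sigma)\le g$.

*Case 1: $\int u^+\ge\mu$ and $\int u^-\ge\mu$.* Take

$$v=\mu\Big(\frac{u^+}{\int u^+}-\frac{u^-}{\int u^-}\Big).$$

Then $|v-u|=|u|-|v|$, $\int|v|=2\mu$, and $|y|\le\mu$. Therefore

$$\int\dot z\le\mu h-2\sigma\mu\le-\sigma\mu=-gh/4.$$

*Case 2: $\int u^-<\mu$.* Take $v=-2g/h$ on the first half of $I$ and $v=2g/h$ on the second. Then $|v|\le1/3$, $\int y=-gh/2$, and $|y-\sigma v|\le\sigma/2$. We have

$$1-uv-|v-u|=\min\{(1+u)(1-v),(1-u)(1+v)\}\ge\tfrac12(1-|u|).$$

Using also $1-u=(1-|u|)+2u^-$, we obtain

$$\dot z\le u(y-\sigma v)-\tfrac\sigma2(1-|u|)\le y-\sigma v+\sigma u^-.$$

Hence $\int\dot z\le-gh/2+\sigma\mu=-gh/4$.

The remaining case, $\int u^+<\mu$, follows by reversing the signs of $u$, $v$ and $y$.

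Now apply Lemma 1. If no switch occurs in $(s_0,s_0+h]$, then (i) holds with $s_1=s_0+h$.

Otherwise, the first line of (8) holds at the first switch. From that time, use $(d_1,d_2)=(0,2)$ if $y>0$, and $(2,0)$ if $y<0$, until $y=0$. Whatever the filter does, this takes time at most $g$. Meanwhile $\dot z\le g+\sigma\le2\sigma$. This gives (ii). ∎

**Proof of Theorem 2.** *Upper bound and margin.* Sample with period $\delta=1/(N+1)$. Hold $u=1$ if $y\ge0$ at the sampling time, and $u=-1$ otherwise. Note that $\sigma\ge0$ throughout.

In the first case $\dot y\ge-1$. So at time $t$ after the sample,

$$\frac{d}{dt}(z+\sigma y)=(1+d_3)y+2\sigma d_1\ge-3t.$$

The second case gives the same bound for $z-\sigma y$. Thus $z+\sigma|y|$ falls by at most $3\delta^2/2$ from its value at the start of each block. Consequently

$$l\ge z+\sigma|y|\ge\varepsilon-3\delta/2.$$

Taking $N=\lfloor3/(2\varepsilon)\rfloor$ proves the upper bound. Letting $\delta\to0$ gives $V(x_\varepsilon)\ge\varepsilon$, and the reverse inequality follows from $V\le l$.

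*Lower bound.* Fix a filter with at most $N$ switches. Put $R=72(N+1)$ and $\bar\sigma=1/(3R)$.

For the first $\bar\sigma/2$ units of time, use $d=(1-u,1,2)$. Lemma 1, restarted at each switch, provides such a run. It keeps $y=0$, and ends with $\sigma=\bar\sigma$ and $z\le\varepsilon+\bar\sigma^2$.

Next play $R$ rounds of Lemma 2 with $h=\bar\sigma$ and $g=\bar\sigma/6$. They fit in the horizon because $\bar\sigma/2+2R\bar\sigma\le1$. At most $N$ rounds are of type (ii), and each raises $z$ by at most $20\bar\sigma^2/24$. Every other round lowers $z$ by at least $\bar\sigma^2/24$. At the end $y=0$, so

$$l=z+\frac{\bar\sigma^2}2\le\varepsilon-\frac{\bar\sigma^2}{24}(R-21N-36)\le\varepsilon-\frac{\bar\sigma^2R}{48}=\varepsilon-\frac1{31104(N+1)}.$$

Safety therefore requires $31104(N+1)\varepsilon\ge1$. For $\varepsilon=0$ this fails for every $N$. ∎

**Proof of Theorem 6.** The sampling estimate above, with $\sigma=1$ and $d_3=0$, shows that the margin is $\varepsilon$.

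The input $u=\pm1$ gives $L_ub_\pm=\pm y\ge-(b-b_\pm)/2$. All trajectories under consideration have $|y|\le3$, so we may take $\Omega$ inside $\{|y|\le3\}$ and $M=6$. Thus (4) holds, and Theorem 5 gives the upper bound.

For the lower bound, suppose a filter with at most $N$ switches is safe. Put $h=1/(2N+2)$, and assume for contradiction that $\varepsilon\le(h/41)^{N+2}$. Define

$$\zeta_k=\varepsilon(41/h)^k,\qquad g_k=8\zeta_k/h.$$

For $k\le N$, we have $\zeta_k\le h^2/48$, and hence $g_k\le h/6$.

Play rounds $k=0,\dots,N$ of Lemma 2 with $\sigma=1$ and $g=g_k$. They fit in the horizon. Suppose round $k$ starts with $z\le\zeta_k$, as round $0$ does. Outcome (i) would give $l=z\le-\zeta_k<0$. So outcome (ii) occurs, and the round ends with

$$z\le\zeta_k(1+40/h)\le\zeta_{k+1}.$$

This produces $N+1$ switches, a contradiction.

Therefore $\log(1/\varepsilon)<(N+2)\log(82(N+1))$, which gives the stated lower bound. ∎

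### Proof of Theorem 3

We need a single direction in which both authority and nonconvexity occur.

**Lemma 3.** Let $\Phi:\mathbb R^n\to\mathbb R$ be continuous, positively homogeneous of degree one, and not convex. Suppose that $A=\{\nu:\Phi(\nu)+\Phi(-\nu)>0\}$ is nonempty. Then there are $\nu\in A$ and $\lambda\in\mathbb R^n$ with

$$\Phi(\lambda+\nu)+\Phi(\lambda-\nu)<2\Phi(\lambda).$$

*Proof.* Suppose not. Since $A$ is a cone and $\Phi$ is continuous, $\Phi$ is convex on every line whose direction lies in $\bar A$.

Let $\nu\in\partial A$. The convex function $t\mapsto\Phi(\lambda+t\nu)$ has asymptotic slopes $\Phi(\nu)$ and $-\Phi(-\nu)$, which are equal. Therefore

$$\Phi(\lambda+t\nu)=\Phi(\lambda)+t\Phi(\nu)\qquad\text{for all }\lambda\in\mathbb R^n,\ t\in\mathbb R.$$

The vectors $\nu$ with this property form a subspace $E$, which contains $\partial A$ and is disjoint from $A$. So $A$ is open and closed in $\mathbb R^n\setminus E$.

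That set is either connected or the union of two opposite open half-spaces. Since $A=-A$ is nonempty, $A=\mathbb R^n\setminus E$. Hence $\bar A=\mathbb R^n$ and $\Phi$ is convex, a contradiction. ∎

*Step 1: local coordinates.* Translate so that $x_*=0$. By (a) and compactness, $t\mapsto H(0,\lambda-t\tau)$ decreases at a rate bounded away from zero, uniformly in $\lambda$. Let $\Phi(\lambda)$ be its unique zero.

The function $\Phi$ is Lipschitz and positively homogeneous. It has the same sign as $H(0,\cdot)$, and $\Phi(\lambda+t\tau)=\Phi(\lambda)+t$. By (b) and (c), Lemma 3 applies and provides $\lambda$ and $\nu$.

Choose $a$ strictly between $\frac12[\Phi(\lambda+\nu)+\Phi(\lambda-\nu)]$ and $\Phi(\lambda)$. Put

$$\alpha=\lambda-a\tau,\qquad\beta=\nu-\frac{\Phi(\lambda+\nu)-\Phi(\lambda-\nu)}2\,\tau,\qquad\omega=\nu-\frac{\Phi(\nu)-\Phi(-\nu)}2\,\tau.$$

Then

$$H(0,\alpha)>0,\qquad H(0,\pm\omega)>0,\qquad H(0,\alpha\pm\beta)<0.$$

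Regard $\tau,\alpha,\beta,\omega$ as linear functions of the state. By (a), $\tau$ increases strictly along every trajectory from $0$. A prime will denote the derivative with respect to $\tau$.

By continuity, there are constant inputs $u_0,u_\pm,d_\pm$ and constants $\kappa,F>0$ such that, on a ball about $0$,

$$\begin{aligned}\alpha'&\ge\kappa&&\text{under }u_0,\text{ for all }d,\\ \pm\omega'&\ge\kappa&&\text{under }u_\pm,\text{ for all }d,\\ \alpha'\pm\beta'&\le-\kappa&&\text{under }d_\pm,\text{ for all }u,\end{aligned} \tag{9}$$

and $|\mathrm x'|,|\alpha'|,|\omega'|\le F$ for all inputs. Fix $S>0$ so small that every trajectory from $0$ reaches $\tau=2S$ within the horizon, before leaving this ball.

*Step 2: the constraint.* For an integer $R\ge1$, put $h=S/R$ and $g=\kappa h/2$. Define

$$Z=\{\tau\in\{h,2h,\dots,Rh\},\ \omega\in g\mathbb Z\}\cup\{\tau=S,\ \alpha\le0\}.$$

Block $k$ is the part of a trajectory on which $(k-1)h\le\tau\le kh$.

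Put $\rho=g/(2F+2\kappa)\le h/4$. In block $k$, a controller can apply $u_0$ until $\tau=kh-\rho$. It then uses $u_+$ or $u_-$ to move $\omega$ away from a nearest point of $g\mathbb Z$.

At the end of the block, the distance of $\omega$ from that point lies between $\kappa\rho$ and $g/2+F\rho=g-\kappa\rho$. Hence $\operatorname{dist}(\omega,g\mathbb Z)\ge\kappa\rho$. Over the block, $\alpha$ increases by at least

$$\kappa(h-\rho)-F\rho\ge\kappa h/2.$$

So, for $1\le k\le R$, the trajectory crosses $\{\tau=kh\}$ at distance at least a fixed multiple of $h$ from $Z\cap\{\tau=kh\}$.

Suppose a point of the trajectory with $\tau\le2S$ is at distance $\Delta$ from a point of $Z$. Then the corresponding crossing is within $(1+F\|\tau\|)\Delta$ of that point of $Z$. Later points of the trajectory are at distance at least $S/\|\tau\|$ from $Z$. Thus the whole trajectory stays at distance at least $2c_1h$ from $Z$, where $c_1>0$ does not depend on $R$.

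For small $\varepsilon$, take

$$R=\lfloor c_1S/\varepsilon\rfloor,\qquad l=\min\{1,\operatorname{dist}(\cdot,Z)\}-\varepsilon.$$

This function is bounded and 1-Lipschitz, and $V(0)\ge\varepsilon$.

*Step 3: the cost of a block without a switch.* Fix a safe filter with at most $N$ switches. We construct a run block by block.

Since $\beta-\omega$ is a multiple of $\tau$, the set $Z\cap\{\tau=kh\}$ contains level sets of $\beta$ spaced $g$ apart. Choose such a level $\beta_0$ within $g$ of the value of $\beta$ at the start of block $k$.

Let $\beta_1(u,d)$ be the value of $\beta$ when the continuation with inputs $(u,d)$ reaches $\tau=kh$. It is continuous in $(u,d)$, because the crossing is uniformly transversal. Apply Lemma 1 with

$$\Gamma(u,d)=\begin{cases}\{d_+\}&\text{if }\beta_1(u,d)>\beta_0,\\ \text{all disturbance signals}&\text{if }\beta_1(u,d)=\beta_0,\\ \{d_-\}&\text{if }\beta_1(u,d)<\beta_0.\end{cases}$$

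This map has nonempty convex values and a closed graph.

Suppose no switch occurs after the start of the block and up to its end. Then $\beta_1\ne\beta_0$, since a safe run does not meet $Z$. If $\beta_1>\beta_0$, then $d=d_+$ and the increment of $\beta$ is at least $-g$. By (9), the increment of $\alpha$ is at most

$$-\kappa h+g=-\kappa h/2.$$

The case $\beta_1<\beta_0$ gives the same bound.

If a switch occurs, complete the block with any disturbance. The increment of $\alpha$ is then at most $Fh$. This happens in at most $N$ blocks.

Safety requires $\alpha>0$ when $\tau=S$. Therefore $NF>(R-N)\kappa/2$, that is,

$$N>\frac{\kappa R}{2F+\kappa}.$$

Since $R=\lfloor c_1S/\varepsilon\rfloor$, this proves the theorem. ∎

### Proof of Theorem 4

Appending time to the state replaces the Hamiltonian by $H(x,\lambda)+\mu$, where $\mu$ is the additional costate.

*Part 2.* The upper bound is Theorem 1. The states at which $H(x,\cdot)$ is not convex form a nonempty open set, so the control has authority at one of them, $x_*$. We check the conditions of Theorem 3 for the extended system.

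Condition (a) holds for the time coordinate. For (b), take a direction $\nu$ of authority and

$$\mu=\tfrac12[H(x_*,-\nu)-H(x_*,\nu)].$$

The extended Hamiltonian is then positive at both $(\nu,\mu)$ and $(-\nu,-\mu)$. The set in (c) is a reflection of the epigraph of $H(x_*,\cdot)$, so it is not convex. Theorem 3 gives the lower bound.

*Part 1.* Appending time preserves convexity, so it suffices to treat a static $l$. The function $H(x,\cdot)$ is the support function of the compact convex set

$$G(x)=\{v:\lambda\cdot v\le H(x,\lambda)\text{ for all }\lambda\}.$$

For each $a\in U$, the set $f(x,a,D)\cap G(x)$ is nonempty. Otherwise strict separation would give a $\lambda$ with $\min_d\lambda\cdot f(x,a,d)>H(x,\lambda)$.

A bounded differential inclusion with nonempty convex values and a closed graph has a solution from every point [21]. This applies to $\dot{\mathrm x}\in f(\mathrm x,a,D)\cap G(\mathrm x)$. By measurable selection, its solutions are trajectories of (1) with control $a$.

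Let $V(x^0)>0$. By (7), some controller that holds its input on blocks guarantees a positive lower bound on $l$ from $x^0$. Following the inclusion above on each block gives a path $\bar{\mathrm x}$ from $x^0$ with

$$\dot{\bar{\mathrm x}}\in G(\bar{\mathrm x}),\qquad\min l(\bar{\mathrm x})>0.$$

Let $\Lambda$ be a Lipschitz constant of $f$ in $x$, so that $|H(x,\lambda)-H(x',\lambda)|\le\Lambda|x-x'||\lambda|$. Extend $\bar{\mathrm x}$ affinely beyond each endpoint, with a velocity in $G$ at that endpoint. For any $\eta>0$, mollification gives a smooth path $\mathrm y$ such that, on $[-T,0]$,

$$|\mathrm y-\bar{\mathrm x}|\le\eta,\qquad\lambda\cdot\dot{\mathrm y}\le H(\mathrm y,\lambda)+\eta|\lambda|\quad\text{for all }\lambda.$$

Put

$$\rho(s)=2\eta e^{(\Lambda+1)(s+T)},\qquad b(x,s)=\rho(s)^2-|x-\mathrm y(s)|^2.$$

Then $b(x^0,-T)>0$. For small $\eta$, we also have $l>0$ on $\{b\ge0\}$. On that set, $\lambda=D_xb$ satisfies $|\lambda|\le2\rho$, so

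$$\max_uL_ub=2\rho\dot\rho-\lambda\cdot\dot{\mathrm y}+H(x,\lambda)\ge2\rho(\dot\rho-\Lambda\rho-\eta)>0.$$

The single law (2) is therefore safe from $x^0$. ∎
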